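\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Attaining the quantum limit of incoherent imaging through an unknown, arbitrarily rough wavefront}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mode-sorting receivers reach the quantum limit of incoherent imaging when they are matched to the point spread function (PSF). We ask what is possible when the pupil phase is unknown, arbitrarily rough, and fixed for only $n$ photons. The light is weak and monochromatic, the whole scene shares one PSF, and noiseless joint measurements are allowed. We show that measurements blind to the phase are exactly equivalent to permutation measurements on $n$ pure states attached to random points of the pupil. For any bounded pupil and any differentiable finite-parameter family of bounded scenes, blind measurements attain, as $n\to\infty$, the local Holevo bound with the phase as a nuisance parameter, whenever that bound is finite. They are tuned to the working point and the pupil intensity, but their error is the same for every phase. For centrosymmetric scenes the bound is the quantum Cram\'er-Rao bound of a calibrated instrument. For two equally bright sources on a known axis we construct one receiver, independent of the PSF and of the separation, that asymptotically attains the quantum Fisher information of every complex PSF for which it is finite, uniformly over bounded separations. At vanishing separation, blindness costs exactly one photon. By contrast, on a hard aperture with $d$ equal cells of independent uniform phase, adaptive photon-by-photon receivers keep at most a fraction $20n/d$ of the two-source information.
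\end{abstract}

\section{Introduction and Background}

Consider a telescope that observes a faint incoherent scene through a distorting medium. Much is understood when the amplitude spread function (ASF) is known. For a Gaussian ASF, Tsang, Nair and Lu~\cite{TNL} showed that sorting spatial modes before detection attains the quantum Fisher information (QFI) on the separation $2\theta$ of two point sources, however small it is. Kerviche, Guha and Ashok~\cite{KGA} and \v{R}eh\'a\v{c}ek {\em et al.}~\cite{Rehacek} carried this over to other apertures. Ref.~\cite{KGA} left open whether its mode basis yields a $\theta$-independent information for every complex ASF. It also observed that aberrations cost its binary sorter nothing, provided that they are built into the sorted mode. This proviso is severe. The atmosphere divides a large pupil into $d\gg1$ cells with nearly independent phases and renews them within milliseconds. In that time a faint object may deliver $n\ll d$ photons, far too few to estimate the wavefront.

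There are several partial remedies. Speckle methods recover phase-invariant quantities from many short exposures~\cite{Labeyrie,Lohmann}. Two-photon interference~\cite{Parniak} and spectrum measurements~\cite{Almeida} remove the need to know the centroid of a source pair. Lian, Zhu and Cao~\cite{Lian} show that an unknown but {\em static} PSF can be learned from a vanishing fraction of the photons at no asymptotic cost in separation precision, and they also give a two-photon receiver. Mokeev {\em et al.}~\cite{Mokeev} process stored photons jointly to avoid PSF tomography, and Sirotin {\em et al.}~\cite{Sirotin} apply joint processing to imaging through the atmosphere. Guo {\em et al.}~\cite{Guo} study collective readout of closure phases in arrays. The idea that joint measurements can cancel aberrations, and can outperform single-photon measurements in doing so, is therefore not ours.

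Three questions remain: (a) which measurements are insensitive to the wavefront, (b) can they reach the {\em full} quantum limit, for a general scene, with a photon number that does not depend on the wavefront, and (c) can one fixed receiver be optimal for all PSFs? To our knowledge these have not been answered. Our results are as follows.

\noindent{\bf 1.} We eliminate the wavefront exactly, at every $n$. Blind measurements are equivalent to permutation measurements on a product of pure states, and against fine random phase screens they simulate every other measurement.

\noindent{\bf 2.} For two equal sources we give a receiver with no adjustable parameter that asymptotically attains the value $4n(\alpha-\beta^2)/\sigma^2$ of~\cite{KGA} for every complex ASF for which it is finite, uniformly over bounded separations. It is a joint measurement, not the mode sorter of~\cite{KGA}. As $\theta\to0$, the best blind measurement loses exactly one photon.

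\noindent{\bf 3.} Our main result treats any differentiable finite-parameter family of bounded scenes seen through a bounded pupil. When the local Holevo bound with an unknown phase is finite, locally tuned blind measurements attain it asymptotically, uniformly over all measurable phases.

\noindent{\bf 4.} We show that adaptive photon-by-photon receivers need $n$ of order at least $d$ to keep a fixed fraction of the two-source information on a hard aperture with $d$ random cells.

All proofs are in the Appendix.

\section{Removing the wavefront from the problem}

Let $u$ be the pupil coordinate, in one or two dimensions. The pupil function $a(u)=|a(u)|e^{i\phi(u)}$ is the Fourier transform of the ASF. We normalize it so that $dP=|a|^2du$ is a probability distribution, and we allow $\phi$ to be any measurable function. A scene is a probability measure $\mu$ on source positions $x$. A collected photon has a state on $L^2(\{a\neq0\})$ with kernel
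\begin{align}
\rho(u,v)&=a(u)\overline{a(v)}\,g(u-v),\nonumber\\
g(k)&=\int e^{-ik\cdot x}\,d\mu(x).
\end{align}
A {\em frame} consists of $n$ photons that see the same $a$. As in~\cite{TNL,KGA}, the light is weak enough that they occupy distinct temporal modes, so their state is $\rho^{\otimes n}$.

Write $g(u-v)=\langle\Psi(v),\Psi(u)\rangle$ with unit vectors $\Psi(u)$ in an auxiliary space $\mathcal K$. One choice is $\Psi(u)=e^{-iu\cdot x}\in L^2(\mu)$. Then $\Omega(u)=a(u)\Psi(u)$ purifies $\rho$.

We use two standard facts. The Fisher information of a measurement on a scalar $\theta$ is
\begin{align}
\I=\sup_f\big[\,2\,\partial_\theta\E f-\Var f\,\big], \label{eq:var}
\end{align}
where $f$ ranges over bounded statistics. For any POVM $\{E_y\}$ and any vector $\xi$, Cauchy-Schwarz gives
\begin{align}
\Big|\sum_y f(y)\langle\Omega,E_y\xi\rangle\Big|^2\le \E|f|^2\;\|\xi\|^2. \label{eq:cs}
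\end{align}
Hence $\I\le4\|\partial_\theta\Omega\|^2$ for every purification $\Omega$ of the measured state.

Call an operator, or a POVM, {\em blind} if it commutes with $(e^{i\phi})^{\otimes n}$ for every $\phi$. The outcomes of a blind measurement have the same law for all wavefronts. Successive frames are then identically distributed, even if an adversary chooses their phases.

Now consider a second experiment, in which there is no wavefront. The observer is given independent points $u_1,\dots,u_n$ drawn from $P$, together with the state
\begin{align}
\Phi=\Psi(u_1)\otimes\cdots\otimes\Psi(u_n).
\end{align}
An {\em exchange measurement} is a POVM with values in the group algebra $\mathbb C[S_n]$, acting by permuting the factors of $\Phi$. It may depend on the $u_i$.

Finally, a {\em random screen} divides the pupil into finitely many cells, each of $P$-measure at most $\kappa$, and multiplies $a$ by independent uniform phases on the cells. Let $b(u)$ be the $P$-centroid of the cell that contains $u$.

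\begin{theorem}[Exact Elimination Of The Wavefront]\label{th:rec}
(a) Every blind measurement has the same outcome law as some exchange measurement, and conversely. The correspondence depends neither on the scene nor on $a$.

(b) Given a random screen and any measurement, there is a blind measurement whose outcome law is within
\begin{align}
\binom n2\kappa+2x_{\max}\sqrt{n\,\E|u-b(u)|^2}
\end{align}
in total variation of the screen-averaged law of the given one, for all scenes supported in $|x|\le x_{\max}$.
\end{theorem}

Physically, the receiver first finds out which pupil points received a photon, without finding out when. The wavefront is then only a global phase. What remains is a superposition of the $n!$ ways of assigning arrival times to those points, and the permutations make these alternatives interfere. The same Schur-Weyl mechanism underlies the random purification channel~\cite{TWZ,PSTW}. Here it trades the unknown function $\phi$ for an unknown basis of $\mathcal K$.

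\section{Universal receiver for two point sources}

Take two equally bright sources at $\pm\theta$, with $\theta>0$. In two dimensions we take their axis to be known, and $u$ denotes the coordinate along it. We may choose
\begin{align}
\Psi(u)=(\cos\theta u,\ \sin\theta u).
\end{align}
The second experiment thus consists of $n$ spins, turned through angles $2\theta u_i$ about an unknown axis. Let $V=\Var_P(u)$, which is $(\alpha-\beta^2)/\sigma^2$ in the notation of~\cite{KGA}, and assume $V<\infty$. Even when $a$ is known, no measurement has information above $4nV$. Let $\I_{\rm Blind}(\theta)$ be the supremum of the information over blind measurements, and put $V_c=\E(u-b(u))^2$.

\begin{theorem}[The Wavefront Costs One Photon]\label{th:one}
For every $n\ge1$,
\begin{align}
\I_{\rm Blind}(\theta)\le4(n-1)V,
\end{align}
with equality in the limit $\theta\to0^+$. If the pupil has width $D$ and $\theta D<\pi/2$, then
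\begin{align}
\I_{\rm Blind}(\theta)\ge\frac{4(n-1)V}{1+\tan^2(\theta D)/n}. \label{eq:finite}
\end{align}
Behind a random screen, every measurement, blind or not, has information at most $4(n-1)V+4V_c$.
\end{theorem}

The lower bounds come from the next lemma, in which $(i\,j)$ swaps two spins.

\begin{lemma}[Information In A Weighted Sum Of Swaps]\label{lem:swap}
Fix points $u_1,\dots,u_m$ and real weights $c_{ij}=c_{ji}$. Put $\delta_{ij}=\theta(u_i-u_j)$ and $z_i=\frac12\sum_{j\ne i}c_{ij}\sin2\delta_{ij}$. If a measurement on $\Phi$ determines the value of $O=\sum_{i<j}c_{ij}(i\,j)$, then for every real $u_0$,
\begin{align}
\frac{\I}{4}\ \ge\ &\sum_i(u_i-u_0)^2-\sum_i(z_i-u_i+u_0)^2\nonumber\\
&-\sum_{i<j}c_{ij}^2\sin^4\delta_{ij}. \label{eq:swap}
\end{align}
\end{lemma}

The measurement behind~\eqref{eq:finite} is tuned to $\theta$. The following exchange measurement, defined for $n\ge8$, needs no tuning.
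\begin{enumerate}
\item Set aside the last spin and call its position $\tau$. Set aside each other spin with $u_i>\tau$ independently with probability $\eta=1/\ln n$.
\item Number the remaining spins $1,\dots,m$ in their original order. Measure the commuting Jucys-Murphy operators~\cite{Murphy} $X_k=\sum_{i<k}(i\,k)$, for $k=2,\dots,m$. Record the results, the points and the discards.
\end{enumerate}
Step 2 adds the spins one at a time and records whether the total spin rises or falls. In effect, each spin is measured along the sum of its predecessors. Step 1 keeps that sum from vanishing at separations where the two images are orthogonal. Given the recorded points, the likelihood depends only on $\theta$, so the data analysis needs no knowledge of the ASF either. Let $\I_{\rm Univ}(\theta)$ be the information of this receiver.

\begin{theorem}[One Receiver For All PSFs]\label{th:univ}
For every complex pupil function with $V<\infty$ and every finite $\theta_0$,
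\begin{align}
\lim_{n\to\infty}\ \inf_{0<\theta\le\theta_0}\ \frac{\I_{\rm Univ}(\theta)}{4nV}=1 .
\end{align}
The function $\I_{\rm Univ}$ does not depend on the pupil phase.
\end{theorem}

Since the QFI is additive over photons, it follows that $4nV$ is the QFI of the calibrated instrument at every separation.

\section{Quantum limit for an arbitrary scene}

Let the scene depend on $\theta\in\mathbb R^\ell$, and fix a working point. In this section we assume that the pupil and the scene are bounded sets, and that the purification can be chosen so that $\theta\mapsto\Omega$ is differentiable in norm. This covers finitely many point sources with unknown positions and positive brightnesses. It also covers smoothly deformed extended objects, for which $\rho$ has infinite rank.

An estimator $\hat\theta$ with finite variance is {\em locally unbiased} if, at the working point, $\E\hat\theta=\theta$, $\partial_k\E\hat\theta_j=\delta_{jk}$, and $\E\hat\theta$ is stationary under every smooth change $\phi\to\phi+\epsilon h$. The benchmark for such estimators is the Holevo bound~\cite{Holevo,HM} with $\phi$ as a nuisance parameter~\cite{TAD}. To state it, let $\mathcal L$ be the closure of the vectors $X\Omega$, where $X$ is a bounded Hermitian operator on the photon. Let
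\begin{align*}
\mathcal L_0=\{\xi\in\mathcal L:\ \Re\langle\xi,ih\Omega\rangle=0\ \text{for all smooth real }h\}.
\end{align*}
Then
\begin{align}
C_H=\inf\big(\tr Z+\|\Im Z\|_1\big),\quad Z_{jk}=\langle\xi_j,\xi_k\rangle, \label{eq:holevo}
\end{align}
where the infimum is over $\xi_1,\dots,\xi_\ell\in\mathcal L_0$ with $2\Re\langle\xi_j,\partial_k\Omega\rangle=\delta_{jk}$. The number $C_H$ does not depend on $\phi$. It binds even an observer who already knows the wavefront up to a small smooth error.

\begin{theorem}[Blind Attainment Of The Holevo Bound]\label{th:main}
Under the assumptions above:

(a) Every locally unbiased estimator based on $n$ photons has $n\,\E|\hat\theta-\theta|^2\ge C_H$.

(b) If $C_H<\infty$, there are blind measurements and locally unbiased estimators, depending on $P$ and the working point but not on $\phi$, with
\begin{align}
\lim_{n\to\infty}\ \sup_{\phi}\ n\,\E|\hat\theta-\theta|^2=C_H .
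\end{align}
The supremum is over all measurable phases.

(c) If all scenes in the family are symmetric under $x\to-x$ and the one-photon QFI matrix $Q$ for a known ASF is invertible, then $C_H=\tr Q^{-1}$.
\end{theorem}

Part (a) is standard, and (b) is the main claim. Other positive definite error weights follow by a linear change of $\theta$. Part (c) says that the unknown wavefront is asymptotically free for equal binaries, discs, rings and every other centrosymmetric family. A translation of the scene is the same as a wavefront tilt, so it cannot be estimated. For point sources and a pupil with interior, this is the only obstruction (Remark~\ref{rem:finite}).

The usual way to attain a bound with nuisance parameters is to estimate them first. No uniform version of that step is available here. We use instead the fact that three-photon blind observables already approximate every admissible $\xi_j$.

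\begin{lemma}[Three Photons Suffice]\label{lem:dense}
Let $B$ range over the bounded, Hermitian, blind three-photon operators that are symmetric in the photons. Put $G_B=3\tr_{2,3}[B(I\otimes\rho\otimes\rho)]$. If a Hermitian trace-class operator $X$ has $\tr G_BX=0$ for all $B$, then $X=i[h,\rho]$ for some real $h\in L^2(P)$. The vectors $G_B\Omega$ form a dense real subspace of $\mathcal L_0$.
\end{lemma}

The first statement is an infinitesimal form of the closure-phase principle~\cite{Lohmann}. The second turns it into a statement about efficiency. The receiver averages suitable operators $B$ over all triples of photons, which gives quantum U-statistics~\cite{GB}. It reads these averages jointly with Gaussian pointers, in the spirit of~\cite{TsangMB}.

For point sources, the tuning can be dropped at the cost of a factor of two. By {\em efficient} information we mean the information in a given direction of $\theta$, minimized over all accompanying changes of the nuisance parameter.

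\begin{proposition}[Untuned Receiver For $r$ Point Sources]\label{prop:half}
There is a blind measurement, depending only on $n$ and $r$, with the following property for differentiable families of at most $r$ point sources. Its $n$ outcomes are independent and identically distributed given a hidden $r\times r$ unitary $U$. The efficient Fisher information matrix of one outcome, with nuisance $U$, is at least half the efficient QFI matrix of one photon, with nuisance $\phi$.
\end{proposition}

\section{Joint vs.\ Photon-by-Photon Detection}

We return to two equal sources. A {\em photon-by-photon receiver} measures each photon separately with any finite-outcome POVM. The POVM may depend on all earlier outcomes and may be tuned to $\theta$. This includes speckle cameras, and any combination of wavefront sensors, deformable mirrors and mode sorters that works with the light of the scene itself. Dimension-dependent limits on such strategies are familiar in quantum learning theory~\cite{CCHL}. The following one holds for every $n$.

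\begin{theorem}[Cost Of Detecting Photons Separately]\label{th:sep}
Behind a random screen, the information per frame of every photon-by-photon receiver satisfies
\begin{align}
\sqrt{\frac{\I}{4nV}}\le(2+\sqrt2)\sqrt{n\kappa}+\sqrt{\frac{V_c}{V}} .
\end{align}
\end{theorem}

For a slit cut into $d$ equal intervals, or a square cut into $d$ equal squares, $\kappa=1/d$ and $V_c\le V/d$. The fraction of the QFI retained is then at most $20n/d$. For example, take $d=10^4$, $n=10$ and $\theta D\le\pi/4$. No photon-by-photon receiver retains more than $1.4\%$ of the QFI, whereas by~\eqref{eq:finite} a blind receiver retains more than $81\%$, whatever the value of $d$.

Our results are of Cram\'er-Rao type, and we claim no convergence rate in Theorems~\ref{th:univ} and~\ref{th:main} beyond its independence of the phase. We have assumed noiseless quantum processing, monochromatic light, and one wavefront for the whole scene. It would be valuable to know how much survives with imperfect memories or a thick medium, and whether an untuned receiver can close the factor of two in Proposition~\ref{prop:half}.

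\section*{Appendix}

\begin{proof}[Exact Elimination Of The Wavefront]
(a) Order the pupil points lexicographically, and let $W$ be the set of increasing $n$-tuples $w$. Tuples with a repeated point form a null set. The $n$-photon space is therefore $L^2(W)\otimes\mathbb C^{S_n}$, where $|w\rangle|\sigma\rangle$ means that photon number $\sigma(i)$ is at $w_i$. A phase acts as multiplication by $\exp(i\sum_j\phi(w_j))$. Countably many such functions separate the points of $W$, so they generate $L^\infty(W)$. Hence the blind operators are exactly the bounded matrix-valued functions $E(w)$.

Let $\pi(\sigma)$ move the $i$th factor of $\mathcal K^{\otimes n}$ to place $\sigma(i)$, and let $\Phi=\bigotimes_i\Psi(w_i)$. The component of $\Omega^{\otimes n}$ over $w$ is
\begin{align}
\prod_i a(w_i)\ \sum_\sigma|\sigma\rangle\otimes\pi(\sigma)\Phi . \label{eq:fibre}
\end{align}
So $w$ is distributed as a sorted sample from $P$. Given $w$, the expectation of $E$ is $\langle\Phi,\pi(\widehat E)\Phi\rangle$, where
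\begin{align}
\widehat E=\frac1{n!}\sum_{\sigma,\tau}E_{\sigma\tau}\,\sigma^{-1}\tau . \label{eq:hat}
\end{align}
The map $E\mapsto\widehat E$ is positive and unital, so it takes blind POVMs to exchange POVMs. Conversely, the representation $R(\tau)|\sigma\rangle=|\sigma\tau^{-1}\rangle$ takes exchange POVMs to blind POVMs, and $\widehat{R(\tau)}=\tau$. A randomly relabelled sorted sample is an independent sample, and relabelling only conjugates the measurement by a permutation. This proves (a).

(b) For $\Psi(u)=e^{-iu\cdot x}$ we have $\|\Psi(u)-\Psi(b(u))\|\le x_{\max}|u-b(u)|$. The trace distance between two products of unit vectors is at most the root of the sum of the squared distances of their factors. Replacing $\Psi(u)$ by $\Psi(b(u))$ therefore changes an outcome law, in either experiment, by at most $x_{\max}(n\E|u-b(u)|^2)^{1/2}$.

Make this replacement in the given experiment. Averaging over the screen removes all coherence between different lists of cell occupation numbers. Except with probability $\binom n2\kappa$, the photons occupy distinct cells. The state then has the form~\eqref{eq:fibre} with $\Phi=\bigotimes_i\Psi(b(u_i))$, where $|\sigma\rangle$ now assigns the photons to the normalized restrictions of $a$ to those cells. Compress the given POVM to the span of these $|\sigma\rangle$ and apply~\eqref{eq:hat}. This defines an exchange measurement, which we complete arbitrarily when two points share a cell. Undo the replacement and apply (a).
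\end{proof}

\begin{proof}[Information In A Weighted Sum Of Swaps]
Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. Let $\Phi_i$ be $\Phi$ with $J$ applied to factor $i$, and $\Phi_{ij}$ the same for factors $i$ and $j$. The vectors $\Phi,\Phi_i,\Phi_{ij}$ are orthonormal. From $\Psi(u_j)=(\cos\delta_{ij}-J\sin\delta_{ij})\Psi(u_i)$ we get
\begin{align*}
(i\,j)\Phi={}&\cos^2\delta_{ij}\,\Phi-\tfrac12\sin2\delta_{ij}\,(\Phi_i-\Phi_j)\\
&-\sin^2\delta_{ij}\,\Phi_{ij}.
\end{align*}
With the weights held fixed, it follows that
\begin{align*}
\partial_\theta\E O&=-2\sum_iu_iz_i,\\
\Var O&=\sum_iz_i^2+\sum_{i<j}c_{ij}^2\sin^4\delta_{ij}.
\end{align*}
Take $f=-2O$ in~\eqref{eq:var}, use $\sum_iz_i=0$, and complete the square.
\end{proof}

\begin{proof}[The Wavefront Costs One Photon]
We have $\partial_\theta\Phi=\sum_iu_i\Phi_i$. A common rotation of all the spins leaves $\rho$ unchanged. Rotating at the constant rate $\E u$ and using~\eqref{eq:cs} gives the bound $4nV$ for known $a$.

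For an exchange measurement, the rate may depend on the points. Let $\bar u$ be their mean and $T=\sum_i(u_i-\bar u)^2$. The rate $\bar u$ gives $\I\le4\E T=4(n-1)V$.

Behind a random screen, the rate may depend on the cell occupation numbers, because the averaged state has no coherence between them. The rate $\bar b=\frac1n\sum_ib(u_i)$ gives
\begin{align*}
\I/4&\le\E\sum_i(u_i-\bar b)^2=nV_c+(n-1)(V-V_c),
\end{align*}
which equals $(n-1)V+V_c$.

For the lower bounds, the points have a law that does not depend on $\theta$. The information is therefore the average of its conditional value, and we apply Lemma~\ref{lem:swap} with $u_0=\bar u$. First take $c_{ij}=1/(n\theta)$, and let $e(k)=\sin(2\theta k)/(2\theta)-k$. Then $z_i-u_i+\bar u=\frac1n\sum_je(u_i-u_j)$. With $u,v$ independent draws from $P$,
\begin{align}
\frac\I4\ge(n-1)V-n\,\E\,e(u-v)^2-\frac{\E\sin^4\theta(u-v)}{2\theta^2}. \label{eq:small}
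\end{align}
Both $\E\,e(u-v)^2$ and the last term tend to zero as $\theta\to0$, by dominated convergence.

Next let $\theta D<\pi/2$ and take $c_{ij}=2\lambda(u_i-u_j)/(n\sin2\delta_{ij})$. Then $z_i=\lambda(u_i-\bar u)$. Since $\sum_{i<j}(u_i-u_j)^2=nT$, the last sum in~\eqref{eq:swap} is at most $\lambda^2T\tan^2(\theta D)/n$. Thus
\begin{align*}
\I/4\ge\E T\,\big[2\lambda-\lambda^2(1+\tan^2(\theta D)/n)\big].
\end{align*}
Optimizing $\lambda$ gives~\eqref{eq:finite}.
\end{proof}

\begin{proof}[One Receiver For All PSFs]
The receiver is blind by Theorem~\ref{th:rec}, and $\I_{\rm Univ}\le4nV$. By compactness, it suffices to show $\liminf\I_{\rm Univ}(\theta_n)/n\ge4V$ whenever $\theta_n\to\theta_*\in[0,\theta_0]$. Write $\theta=\theta_n$.

Given $\tau$ and $m$, the retained points are independent with law $P'\propto(1-\eta1_{u>\tau})P$. We write $\E'$ and $V'$ for its mean and variance. We have $(1-\eta)P\le P'\le2P$, so $V'\ge(1-\eta)V$. Also $m/n\to1$ in probability. The receiver determines every $O$ whose weights $c_{ij}$, for $i<j$, do not depend on $i$, because then $O$ is a linear combination of the $X_j$.

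If $\theta_*=0$, apply~\eqref{eq:small} with $m$ and $P'$ in place of $n$ and $P$. The two error terms are $o(n)$ uniformly in $\tau$, and the claim follows.

Now let $\theta_*>0$, and write $\E'e^{2i\theta u}=Re^{i\chi}$ with $R\ge0$.

{\em Step 1: $R\ge\eta^2$ with probability tending to one.} Put $\Lambda_\theta(\tau)=\int_{u>\tau}e^{2i\theta u}dP$. Then $R\ge|\E e^{2i\theta u}-\eta\Lambda_\theta(\tau)|$. So $R<\eta^2$ forces $\Lambda_\theta(\tau)$ into a nonrandom disc of radius $\eta$. The function $\Lambda_{\theta_*}$ is absolutely continuous, and the modulus of its derivative is the density of $P$. That derivative vanishes almost everywhere on each level set, so the law of $\Lambda_{\theta_*}(\tau)$ has no atoms. Its mass on discs therefore tends to zero with their radius, uniformly in the centre. Since $\Lambda_{\theta_n}\to\Lambda_{\theta_*}$ uniformly, the claim follows. From now on assume $R\ge\eta^2$.

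{\em Step 2: the weights.} Put $s(u)=\sin(2\theta u-\chi)$ and $k(u)=\cos(2\theta u-\chi)$. Then $\E's=0$, $\E'k=R$, and
\begin{align}
\sin2\theta(u-v)=s(u)k(v)-k(u)s(v). \label{eq:trig}
\end{align}
Let $A=\{u:|s(u)|\ge\eta,\ |u|\le1/\eta\}$. Since $P$ has a density and $\theta_*>0$, we have $P(A^c)\to0$ uniformly in $\chi$. Put $u_0=\E'u$ and $\zeta(u)=(u-\E'[u\,|\,A])1_A(u)$. Then $\E'\zeta=0$ and $|\zeta|\le2/\eta$. Uniform integrability gives
\begin{align}
\E'(\zeta(u)-u+u_0)^2\to0 \label{eq:zeta}
\end{align}
uniformly in $\tau$.

Define $\gamma=2\zeta/(Rs)$ on $A$ and $\gamma=0$ elsewhere. Put $\bar\gamma=\E'[\gamma k]/R$ and $\gamma_0=\gamma-\bar\gamma$, so that $\E'[\gamma_0s]=\E'[\gamma_0k]=0$. Choose
\begin{align}
c_{ij}=\frac{\bar\gamma}{m}+\frac{\gamma_0(u_j)}{j-1},\qquad i<j .
\end{align}
Both $|\gamma|$ and $|\bar\gamma|$ are at most $4\eta^{-6}$. With $M=12\eta^{-6}$ we get $|c_{ij}|\le M/(j-1)$, and hence $\sum_{i<j}c_{ij}^2\le M^2(1+\ln n)$.

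{\em Step 3: the error.} Given $u_j$, the number $z_j$ is a sum of independent terms, one for each other point. By~\eqref{eq:trig}, the terms containing $\gamma_0(u_l)$ with $l>j$ have mean zero. For $j\ge2$ this leaves
\begin{align*}
\E'[z_j\,|\,u_j]=\zeta(u_j)-\frac{\bar\gamma R\,s(u_j)}{2m}.
\end{align*}
For $j=1$ the conditional mean differs from $\zeta(u_1)$ by at most $M$. The conditional variances add up to at most $\frac12M^2(1+\ln n)$. Therefore
\begin{align*}
\E'\sum_j(z_j-\zeta(u_j))^2+\E'\sum_{i<j}c_{ij}^2=O(\ln^{13}n).
\end{align*}
Together with~\eqref{eq:swap} and~\eqref{eq:zeta}, this shows that the information given $\tau$ and $m$ is at least $4mV'-o(n)$. Information is nonnegative on the exceptional event of Step 1, so averaging completes the proof.
\end{proof}

\begin{proof}[Three Photons Suffice]
Note that $\tr G_BX$ is the derivative of $\tr B(\rho+\epsilon X)^{\otimes3}$ at $\epsilon=0$. Suppose that it vanishes for all $B$. Taking $B=I$ gives $\tr X=0$.

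Let $f_1,f_2,f_3$ be bounded complex functions on the pupil. The product of $f_1\otimes f_2\otimes f_3$ with a permutation of the photons is blind, and so is its symmetrized Hermitian part. Use a transposition with $f_3=1$, and then a three-cycle, and allow $f_1$ to be multiplied by $i$. We find that
\begin{align*}
\tr(f_1\rho f_2\rho)\quad\text{and}\quad\tr(f_1\rho f_2\rho f_3\rho)
\end{align*}
have zero derivative in the direction $X$.

The scene is bounded, so $g$ is real analytic, and $g(0)=1$. Thus $\rho(u,v)\neq0$ almost everywhere on pairs of pupil points, and we may set $\omega(u,v)=X(u,v)/\rho(u,v)$. The two derivatives are integrals of $f_1\otimes f_2$ and of $f_1\otimes f_2\otimes f_3$ against kernels that are integrable, because $X$ and $\rho$ are Hilbert-Schmidt. These kernels must vanish. Hence, almost everywhere,
\begin{align*}
\omega(u,v)+\omega(v,u)&=0,\\
\omega(u,v)+\omega(v,w)+\omega(w,u)&=0 .
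\end{align*}
The first identity and Hermiticity make $\omega$ purely imaginary. Fixing a typical $w$ in the second gives $\omega(u,v)=i(h(u)-h(v))$, with $h=-i\omega(\cdot,w)$ real and measurable. Moreover,
\begin{align*}
\iint|h(u)-h(v)|^2|g(u-v)|^2\,dP\,dP=\|X\|_2^2<\infty .
\end{align*}
Cover the bounded pupil by finitely many balls within each of which $|g(u-v)|\ge\frac12$. By Fubini's theorem, $h$ is square integrable on each ball. So $h\in L^2(P)$ and $X=i[h,\rho]$.

For the second statement, blindness of $B$ gives $\tr G_B[h,\rho]=0$ for smooth $h$, so $G_B\Omega\in\mathcal L_0$. Let $\xi\in\mathcal L_0$ satisfy $\Re\langle G_B\Omega,\xi\rangle=0$ for all $B$. Apply the first statement to
\begin{align*}
X=\tr_{\mathcal K}\big(|\xi\rangle\langle\Omega|+|\Omega\rangle\langle\xi|\big).
\end{align*}
It gives $h\in L^2(P)$ with $\Re\langle Y\Omega,\xi-ih\Omega\rangle=0$ for all bounded Hermitian $Y$. Letting $Y\Omega\to\xi$, we get $\|\xi\|^2=\Re\langle\xi,ih\Omega\rangle$. This is zero, because smooth functions are dense in $L^2(P)$. Thus $\xi=0$.
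\end{proof}

\begin{proof}[Blind Attainment Of The Holevo Bound]
(a) Let $\Sigma$ be the covariance of the estimator, and suppose first that the estimator is bounded. Put $\mathbf X_j=\int(\hat\theta_j-\theta_j)\,dE$. Let $X_{j,t}$ be its partial expectation over all photons but the $t$th, and let $\xi_j=\sum_tX_{j,t}\Omega$. Local unbiasedness makes the $\xi_j$ admissible in~\eqref{eq:holevo}.

Consider the subspace of vectors
\begin{align*}
\frac1n\sum_t\Omega^{\otimes(t-1)}\otimes\xi\otimes\Omega^{\otimes(n-t)},\qquad\xi\perp\Omega .
\end{align*}
The orthogonal projection of $\mathbf X_j\Omega^{\otimes n}$ onto it is the vector with $\xi=\xi_j$. By~\eqref{eq:cs}, $n\Sigma\succeq Z$. This inequality also shows that $\xi_j$ depends continuously on the estimator in mean square, so the argument extends to all estimators with finite variance. Finally, a real symmetric matrix that dominates $Z$ has trace at least $\tr Z+\|\Im Z\|_1$~\cite{Holevo}.

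(b) We construct the measurement for $\phi=0$. Being blind, it has the same outcome law for every $\phi$. Fix $\epsilon>0$. By Lemma~\ref{lem:dense}, we can approximate nearly optimal vectors $\xi_j$ by vectors $G_j\Omega$, where $G_j=G_{B_j}$. A linear recombination close to the identity restores the constraint $\tr G_j\partial_k\rho=\delta_{jk}$. Subtracting constants from the $B_j$ makes $\tr\rho G_j=0$. This lowers $\tr Z$ and leaves $\Im Z$ unchanged. So $Z_{jk}=\tr\rho G_jG_k$ satisfies
\begin{align*}
\tr Z+\|\Im Z\|_1\le C_H+\epsilon .
\end{align*}
By an orthogonal change of $\theta$, we may also assume that $(\Im Z)^{T}\Im Z$ is diagonal. The $B_j$ now stay fixed as $n\to\infty$.

{\em Step 1: the observables.} Let $Y_j$ be $\sqrt n$ times the average of $B_j$ over all triples of photons. Then $\langle Y_j\rangle=0$ and $\partial_k\langle Y_j\rangle=\sqrt n\,\delta_{jk}$. In $\langle Y_jY_k\rangle$, disjoint triples contribute nothing. A fraction $9/n+O(n^{-2})$ of the pairs of triples share exactly one photon, and each has expectation $Z_{jk}/9$. A fraction $O(n^{-2})$ share more. Hence
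\begin{align}
\langle Y_jY_k\rangle=Z_{jk}+O(1/n). \label{eq:cov}
\end{align}

The operator $K_{jk}=i[Y_j,Y_k]$ is a sum of $O(n^5)$ terms. Each term has norm $O(n^{-5})$ and acts on at most five photons, and each photon appears in $O(n^4)$ terms. Counting overlapping terms gives
\begin{align}
\Var K_{jk}=O(1/n),\quad\|[K_{jk},Y_l]\|=O(n^{-1/2}). \label{eq:K}
\end{align}
By~\eqref{eq:cov}, $\langle K_{jk}\rangle=-2\Im Z_{jk}+O(1/n)$.

{\em Step 2: the joint readout.} Take $\ell$ pointers with $[q_j,p_k]=i\delta_{jk}$. Prepare them in independent centred Gaussian states with $\langle q_j^2\rangle=v_j$ and $\langle p_j^2\rangle=1/(4v_j)$. Apply $e^{-iH}$ with $H=\sum_kY_kp_k$, and measure all the $q_j$. This measurement is blind, because the $Y_k$ are. In the momentum representation, Duhamel's formula and Taylor's theorem give
\begin{align}
e^{iH}q_je^{-iH}&=q_j+\int_0^1e^{isH}Y_je^{-isH}ds\nonumber\\
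&=q_j+Y_j+\tfrac12\sum_kp_kK_{kj}+R_j(p). \label{eq:pointer}
\end{align}
By~\eqref{eq:K}, $\|R_j(p)\|=O(|p|^2/\sqrt n)$. Also by~\eqref{eq:K}, replacing $K_{kj}$ by $-2\Im Z_{kj}$ changes the action of~\eqref{eq:pointer} on the initial state by $o(1)$ in norm. The readouts $\hat q_j$ therefore satisfy
\begin{align*}
\sum_j\E\hat q_j^{\,2}\ \to\ \tr Z+\sum_k\Big(v_k+\frac{\lambda_k^2}{4v_k}\Big),
\end{align*}
where $\lambda_k$ is the norm of the $k$th row of $\Im Z$. The $\lambda_k$ are the singular values of $\Im Z$. Take $v_k=\lambda_k/2$, or $v_k=\epsilon/\ell$ if $\lambda_k=0$. The limit is then at most $C_H+2\epsilon$.

{\em Step 3: unbiasedness.} Averaging~\eqref{eq:pointer} over the pointers shows that $\E\hat q_j=\langle Y_j+\bar R_j\rangle$, with $\|\bar R_j\|=O(n^{-1/2})$. Choose the global phase of $\Omega$ so that $\langle\Omega,\partial_k\Omega\rangle=0$. Then $\|\partial_k\Omega^{\otimes n}\|=O(\sqrt n)$, and so
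\begin{align*}
\partial_k\E\hat q_j=\sqrt n\,\delta_{jk}+O(1).
\end{align*}
An affine function of $\hat q/\sqrt n$, with linear part $I+O(n^{-1/2})$, is thus locally unbiased. It has $\limsup n\E|\hat\theta-\theta|^2\le C_H+2\epsilon$. Let $\epsilon\to0$ sufficiently slowly with $n$, and use (a).

(c) Take $\phi=0$. The kernels of $\rho$ and $\partial_k\rho$ are then real. Complex conjugation of operators is an isometry of $\mathcal L$ that preserves each functional $X\Omega\mapsto\tr X\partial_k\rho$. It therefore fixes the vector $L_k\in\mathcal L$ that represents this functional, which is the symmetric logarithmic derivative. So each $L_k$ is a limit of vectors $X\Omega$ with $X$ real and symmetric. Such vectors lie in $\mathcal L_0$ and have real inner products with each other. The choice $\xi_j=\sum_k(Q^{-1})_{jk}L_k$ is thus admissible and gives $Z=Q^{-1}$. Conversely, projecting any admissible $\xi_j$ onto the real span of the $L_k$ shows that $\tr Z\ge\tr Q^{-1}$.
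\end{proof}

\begin{remark}[When The Bound Is Finite]\label{rem:finite}
If $C_H=\infty$, some nonzero direction in $\theta$ has a derivative $\dot\rho$ with $\tr G_B\dot\rho=0$ for all $B$. Lemma~\ref{lem:dense} then gives $\dot g(u-v)=i(h(u)-h(v))g(u-v)$. If the pupil contains a ball, it follows that $\dot g/g$ is additive near the origin. For finitely many point sources $\dot g$ is analytic, so $\dot g(k)=i(c\cdot k)g(k)$ for all $k$ and some real vector $c$. To first order, that direction only translates the scene, or does not change it.
\end{remark}

\begin{proof}[Untuned Receiver For $r$ Point Sources]
Take $\mathcal K=\mathbb C^r$. Apply one Haar-random unitary $U$ to every factor of $\Phi$ and forget it. Then measure each factor with the POVM $r|z\rangle\langle z|dz$, where $dz$ is the uniform law on the unit sphere, and output the pairs $(u_i,z_i)$. The resulting POVM commutes with all common unitaries. By Schur-Weyl duality it lies in the image of $\mathbb C[S_n]$. That image is isomorphic to a direct summand of $\mathbb C[S_n]$, so the POVM is an exchange measurement and Theorem~\ref{th:rec} applies.

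The uniform POVM extracts half the QFI of any pure-state family~\cite{Hayashi}. Along a change $\dot\Psi$ of the scene and a change of $U$ with Hermitian generator $H$, one outcome therefore has information
\begin{align*}
2\,\E\|\Pi_u(\dot\Psi+iH\Psi)\|^2=2\min_h\|\dot\Omega+iH\Omega+ih\Omega\|^2 .
\end{align*}
Here $\Pi_u$ projects onto the complement of $\Psi(u)$, and $h$ ranges over real functions in $L^2(P)$. The vector on the right is a purified tangent for $\dot\rho+i[h,\rho]$. By~\eqref{eq:cs}, four times its squared norm bounds the QFI in that direction. Minimize over $H$.
\end{proof}

\begin{proof}[Cost Of Detecting Photons Separately]
Shift $u$ so that $\E u=0$. Let $\phi_j$ be the screen phase on cell $j$, and let $\partial_j$ and $\nabla$ refer to these phases. Let $\Omega_j$ be the part of $\Omega$ on cell $j$, so that $\|\Omega_j\|^2\le\kappa$. With $b_j$ the centroid of the cell, write
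\begin{align*}
\partial_\theta\Omega=\sum_j\Xi_j+\Xi',\qquad\Xi_j=b_jJ\Omega_j .
\end{align*}
The $\Xi_j$ are orthogonal, $\sum_j\|\Xi_j\|^2\le V$, and $\|\Xi'\|^2=V_c$.

Let $E_t$ be the POVM element of outcome $y_t$, given the earlier outcomes. Put $p_t=\langle\Omega,E_t\Omega\rangle$ and $p_{<t}=\prod_{s<t}p_s$. Let $\E_t$ denote expectation given the phases and $y_1,\dots,y_t$. For a statistic $f$ of variance one, put $h_t=\E_tf-\E_{t-1}f$, so that $\sum_t\E h_t^2\le1$. Then
\begin{align}
\partial_\theta\E f=2\sum_t\E_\phi\sum_{y_1,\dots,y_t}p_{<t}\,h_t\Re\langle\Omega,E_t\partial_\theta\Omega\rangle . \label{eq:deriv}
\end{align}
By~\eqref{eq:cs}, the term $\Xi'$ contributes at most $2\sqrt{nV_c}$.

{\em Step 1: sensitivity to the screen.} The scores $\Delta_t=\nabla\ln p_t$ are martingale differences. By~\eqref{eq:cs}, their conditional covariance is at most $4\kappa I$. Hence $S_t=\sum_{s<t}\Delta_s$ has $\E S_{t,j}^2\le4\kappa(t-1)$, and $c_t=\E_{t-1}[h_t\Delta_t]$ has $\sum_t\E|c_t|^2\le4\kappa$.

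We have $\nabla\E_tf=\sum_{s>t}\E_tc_s$. With $W_t=\E_t\sum_{s\ge2}c_s$, this gives $\nabla h_t=(W_t-W_{t-1})-c_t$. The two terms are orthogonal, because $c_t$ is known at time $t-1$. Therefore
\begin{align}
\sum_t\E|\nabla h_t|^2\le\E\Big|\sum_{s\ge2}c_s\Big|^2+4\kappa\le4\kappa n . \label{eq:grad}
\end{align}

{\em Step 2: integration by parts.} The number $\langle\Omega_j,E_t\Xi_j\rangle$ is purely imaginary, because $J$ is anti-Hermitian and commutes with $E_t$. It does not depend on $\phi_j$, and the rest of $\langle\Omega,E_t\Xi_j\rangle$ is proportional to $e^{i\phi_j}$. Thus
\begin{align*}
\Re\langle\Omega,E_t\Xi_j\rangle=\partial_j\Im\langle\Omega,E_t\Xi_j\rangle .
\end{align*}
Insert this in~\eqref{eq:deriv} and integrate by parts in $\phi_j$, using $\partial_j(p_{<t}h_t)=p_{<t}(\partial_jh_t+h_tS_{t,j})$.

For the terms with $\partial_jh_t$, use $|\langle\Omega,E_t\Xi_j\rangle|^2\le p_t\langle\Xi_j,E_t\Xi_j\rangle$, Cauchy-Schwarz and~\eqref{eq:grad}. They contribute at most $2\sqrt{4\kappa n}\sqrt{nV}$.

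For the terms with $S_{t,j}$, apply~\eqref{eq:cs} with $\xi=\sum_jS_{t,j}\Xi_j$. They contribute at most
\begin{align*}
2\sum_t\sqrt{\E h_t^2}\,\sqrt{4\kappa(t-1)V}\le2n\sqrt{2\kappa V}.
\end{align*}
Altogether, $|\partial_\theta\E f|\le(4+2\sqrt2)\,n\sqrt{\kappa V}+2\sqrt{nV_c}$. The supremum of the left side over $f$ is $\sqrt\I$.
\end{proof}

\end{document}
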